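# An Orthogonality Proof of the Decomposed Tests for Undirected Multi-Agent Systems with Uniform Bernoulli Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hespe, Saadabadi, Datar, Werner and Tang gave agent-sized linear matrix inequalities that are sufficient for mean-square stability and for an $H_2$-bound of a multi-agent system with packet loss. Their setting has identical linear agents, an undirected nominal graph, and Bernoulli loss that is uniform in probability and independent over time. We give a short, self-contained proof of both tests. One step of the network is written as a sum of pairwise orthogonal terms, and Pythagoras' theorem then produces the matrices in the tests. Within a time step, the proof needs only pairwise independence of the links entering the same agent, which is weaker than the original assumption.

## I. Introduction

A large network of identical linear agents can often be analysed one Laplacian eigenvalue at a time. Fax and Murray [1] used this idea for stability, and Massioni and Verhaegen [2] developed it into the framework of decomposable systems. Packet loss obstructs the method, because the Laplacian becomes random and its realizations need not share eigenvectors.

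Hespe et al. [3, Theorems 6 and 7] showed that sufficient conditions for mean-square stability (MSS) and $H_2$-performance still decompose. They assume an undirected nominal graph and Bernoulli loss of uniform probability, independent over time and between different pairs of agents. Their proof starts from the linear matrix inequality (LMI) criteria for jump systems in [4], [5]. It computes the second moment of the random Laplacian entry by entry, diagonalizes the moments simultaneously, and transforms each network-sized LMI into agent-sized ones.

The closest earlier result is due to Li and Chen [6, proof of Theorem 4]. For consensus of single-input agents with mutually independent link noise, they reach a stability inequality of the same form. They separate the mean Laplacian from its fluctuation, list the entries of the second moment of the fluctuation, and apply a quoted stability criterion. Link failures are also treated as multiplicative noise in [7], and [8] expands the fluctuation edge by edge for scalar agents with symmetric noise. Frasca and Hendrickx [9, Lemma 3 and Theorem 5] bound second moments in randomized averaging by sums of squared differences along edges, under several correlation patterns.

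### A. Contributions

We prove both theorems of [3] with the same LMIs and the same conclusions. The proof rests on one observation: the contributions of two links to the fluctuation are orthogonal. If the links have different receivers, they act on different coordinates. If they have the same receiver, their coefficients are centred and independent.

No cross term therefore has to be computed, and the second moment of the Laplacian is never formed. No result on jump systems is quoted either. The only tools are the spectral theorem for symmetric matrices and elementary probability. The argument also shows that links with different receivers may depend on each other arbitrarily within a time step.

The tests and the Lyapunov function are those of [3]. Modal coordinates, the splitting into mean and fluctuation, and the Laplacian quadratic form all appear in the works above, and summing a Lyapunov inequality over time is classical. Our contribution is the reduction of both tests to the single orthogonal expansion (8).

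### B. Outline

Section II sets up the model, and Section III proves the identity for one time step. Section IV derives the two tests and compares the proof with the original one. Section V illustrates the independence assumption, and Section VI concludes.

## II. Problem Statement

### A. Notation and Definitions

We write $\otimes$ for the Kronecker product, $\prec$ and $\preceq$ for the definiteness orders, and $e_1,\dots,e_N$ for the standard basis of $\mathbb R^N$. For a matrix $W\succeq0$ and a vector $x$ stacked from blocks $x_1,\dots,x_N$, put
$$\|x\|_W^2:=x^T(I_N\otimes W)x .$$

The nominal graph has vertices $1,\dots,N$ and a set $\mathcal E$ of links. A link is an ordered pair $(i,j)$ with $i\ne j$, and it carries data from the sender $j$ to the receiver $i$. The nominal Laplacian is
$$L:=\sum_{(i,j)\in\mathcal E}e_i(e_i-e_j)^T. \tag{1}$$

### B. Decomposable Systems with Packet Loss

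Let $\alpha_{ij}(k)$ be $1$ if link $(i,j)$ delivers its packet at time $k$, and $0$ otherwise. The mode $\sigma(k)$ is the collection of these values at time $k$. For a mode $\sigma$ and a pair $M=(M^d,M^c)$ of equally sized matrices, define
$$L_\sigma:=\sum_{(i,j)\in\mathcal E}\alpha_{ij}\,e_i(e_i-e_j)^T,\qquad M_\sigma:=I_N\otimes M^d+L_\sigma\otimes M^c. \tag{2}$$
Four such pairs $A,B,C,D$ determine the jump system of [3],
$$\hat G:\quad\begin{aligned}x(k+1)&=A_{\sigma(k)}x(k)+B_{\sigma(k)}w(k),\\ z(k)&=C_{\sigma(k)}x(k)+D_{\sigma(k)}w(k),\end{aligned} \tag{3}$$
with $x(k)\in\mathbb R^{Nn_x}$, $w(k)\in\mathbb R^{Nn_w}$ and $z(k)\in\mathbb R^{Nn_z}$.

**Assumption 1.** The modes $\sigma(0),\sigma(1),\dots$ are independent and identically distributed, and $\Pr(\alpha_{ij}(k)=1)=p\in[0,1]$ for every link. At each time, any two distinct links with the same receiver are independent.

**Assumption 2.** The nominal graph is undirected, that is, $(i,j)\in\mathcal E$ implies $(j,i)\in\mathcal E$.

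*Remark.* The model of [3] satisfies Assumption 1. Its modes form a Markov chain whose transition probabilities do not depend on the current state, so they are independent over time. It also requires any two distinct links to be independent unless they are opposite, and opposite links have different receivers.

Without a time index, $\sigma$ and $\alpha_{ij}$ refer to one random mode with the common distribution.

**Definition 1** (Mean-Square Stability). System (3) is mean-square stable if, with $w=0$, we have $\mathbb E\|x(k)\|^2\to0$ for every initial state $x_0$ and every distribution of $\sigma(0)$. The later modes keep the common distribution and are independent of $(x_0,\sigma(0))$. A random $x_0$ with finite second moment is allowed.

Since $\|xx^T\|=\|x\|^2$ and $(\mathbb E\|x\|)^2\le\mathbb E\|x\|^2$, this is equivalent to the two limits required in [3, Definition 1].

**Definition 2** ($H_2$-Norm). For $v\in\mathbb R^{Nn_w}$, let $J(v):=\sum_{k\ge0}\mathbb E\|z(k)\|^2$, where $x(0)=0$, $w(0)=v$, and $w(k)=0$ for $k\ge1$. Then $\|\hat G\|_{H_2}^2$ is the sum of $J(v)$ over all $Nn_w$ standard basis vectors $v$.

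Here $\sigma(0)$ has the common distribution. The expectation thus includes the average over initial modes that is written out in [3, Definition 2].

## III. Expected Energy of One Step

Under Assumption 2, exchanging $i$ and $j$ in the summand of (1) leaves the sum unchanged. Adding the two versions gives
$$2L=\sum_{(i,j)\in\mathcal E}(e_i-e_j)(e_i-e_j)^T .$$
Hence $L$ has an orthonormal basis of eigenvectors $u_1,\dots,u_N$, with eigenvalues $\lambda_\ell\ge0$. Every stacked vector has a unique expansion $x=\sum_\ell u_\ell\otimes\xi_\ell$. For every $W\succeq0$, orthonormality gives
$$\|x\|_W^2=\sum_\ell\xi_\ell^TW\xi_\ell, \tag{4}$$
$$\sum_{(i,j)\in\mathcal E}(x_i-x_j)^TW(x_i-x_j)=2x^T(L\otimes W)x=2\sum_\ell\lambda_\ell\,\xi_\ell^TW\xi_\ell. \tag{5}$$

For a pair $M$, put $\bar M_\ell:=M^d+p\lambda_\ell M^c$. The tests of [3] are built from the positive semidefinite matrices
$$\Phi_\ell(M,W):=\bar M_\ell^TW\bar M_\ell+2p(1-p)\lambda_\ell\,M^{cT}WM^c. \tag{6}$$

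**Lemma 1** (One-Step Energy). *Under Assumptions 1 and 2, for every pair $M$, every $W\succeq0$ and every deterministic $x=\sum_\ell u_\ell\otimes\xi_\ell$,*
$$\mathbb E\|M_\sigma x\|_W^2=\sum_\ell\xi_\ell^T\,\Phi_\ell(M,W)\,\xi_\ell. \tag{7}$$

*Proof.* Substituting $\alpha_{ij}=p+(\alpha_{ij}-p)$ in (2) gives
$$M_\sigma x=\sum_\ell u_\ell\otimes\bar M_\ell\xi_\ell+\sum_{(i,j)\in\mathcal E}(\alpha_{ij}-p)\,e_i\otimes M^c(x_i-x_j). \tag{8}$$
There is one term for each eigenvector and one for each link. These terms are pairwise orthogonal for the form $\langle a,b\rangle:=\mathbb E[a^T(I_N\otimes W)b]$:

- For two eigenvector terms, $u_\ell^Tu_m=0$.
- For an eigenvector term and a link term, $\mathbb E[\alpha_{ij}-p]=0$.
- For two links with different receivers $i\ne r$, $e_i^Te_r=0$.
- For two links with the same receiver, $\mathbb E[(\alpha_{ij}-p)(\alpha_{is}-p)]=0$.

Since $\mathbb E[(\alpha_{ij}-p)^2]=p(1-p)$, Pythagoras' theorem yields
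$$\mathbb E\|M_\sigma x\|_W^2=\sum_\ell\xi_\ell^T\bar M_\ell^TW\bar M_\ell\xi_\ell+p(1-p)\sum_{(i,j)\in\mathcal E}(x_i-x_j)^TM^{cT}WM^c(x_i-x_j).$$
Applying (5) with the weight $M^{cT}WM^c$ to the last sum gives (7). ∎

## IV. Scalable Analysis from the Energy Identity

### A. The Decomposed Tests

With (6) inserted, inequalities (9) and (10) below are exactly the LMIs of [3, Theorems 6 and 7].

**Theorem 2** (Decomposed Stability Test [3]). *Let Assumptions 1 and 2 hold. Suppose that some $Q\succ0$ satisfies*
$$\Phi_\ell(A,Q)\prec Q,\qquad \ell=1,\dots,N. \tag{9}$$
*Then system (3) is mean-square stable.*

*Proof.* There are finitely many strict inequalities, so some $\rho\in(0,1)$ satisfies $\Phi_\ell(A,Q)\preceq\rho Q$ for all $\ell$. By (7) and (4),
$$\mathbb E\|A_\sigma x\|_Q^2\le\rho\|x\|_Q^2\qquad\text{for every }x.$$
For $k\ge1$, the mode $\sigma(k)$ has the common distribution and is independent of $x(k)$. Conditioning on $x(k)$ and iterating gives
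$$\mathbb E\|x(k)\|_Q^2\le\rho^{k-1}\,\mathbb E\|x(1)\|_Q^2 .$$
The last expectation is finite for every distribution of $\sigma(0)$, because there are finitely many modes. Since $Q\succ0$, it follows that $\mathbb E\|x(k)\|^2\to0$. ∎

**Theorem 3** (Decomposed $H_2$-Test [3]). *Let Assumptions 1 and 2 hold, and let $\gamma>0$. Suppose that some $Q\succ0$ and symmetric $Z_1,\dots,Z_N$ satisfy $\sum_\ell\operatorname{tr}Z_\ell<\gamma^2$ and, for $\ell=1,\dots,N$,*
$$\Phi_\ell(A,Q)+\Phi_\ell(C,I)\prec Q, \tag{10a}$$
$$\Phi_\ell(B,Q)+\Phi_\ell(D,I)\prec Z_\ell. \tag{10b}$$
*Then system (3) is mean-square stable and $\|\hat G\|_{H_2}<\gamma$.*

*Proof.* Since $\Phi_\ell(C,I)\succeq0$, inequality (10a) implies (9), and stability follows from Theorem 2.

Put $Z:=\sum_\ell u_\ell u_\ell^T\otimes Z_\ell$. By (7) and (10), all deterministic $x$ and $v$ satisfy
$$\mathbb E\|A_\sigma x\|_Q^2+\mathbb E\|C_\sigma x\|^2\le\|x\|_Q^2, \tag{11a}$$
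$$\mathbb E\|B_\sigma v\|_Q^2+\mathbb E\|D_\sigma v\|^2\le v^TZv. \tag{11b}$$
The response to the impulse $v$ has $z(0)=D_{\sigma(0)}v$ and $x(1)=B_{\sigma(0)}v$. For $k\ge1$, conditioning on $x(k)$ and applying (11a) gives
$$\mathbb E\|z(k)\|^2\le\mathbb E\|x(k)\|_Q^2-\mathbb E\|x(k+1)\|_Q^2 .$$
The right-hand sides telescope, and their partial sums are at most $\mathbb E\|x(1)\|_Q^2$. With (11b), we obtain
$$J(v)\le\mathbb E\|z(0)\|^2+\mathbb E\|x(1)\|_Q^2\le v^TZv .$$
Summing over the standard basis gives $\|\hat G\|_{H_2}^2\le\operatorname{tr}Z=\sum_\ell\operatorname{tr}Z_\ell<\gamma^2$. ∎

*Remark.* The graph need not be connected, the loss need not be symmetric, and the cases $p=0$ and $p=1$ are included.

### B. Comparison with the Original Proof

The table lists the steps used in [3] and what becomes of each.

| Step in [3] | Present proof |
|---|---|
| Entries of $\mathbb E[L_\sigma^TL_\sigma]$, computed in five cases and matched with those of $L^TL$ (Lemma 4, Appendix A) | Neither matrix is formed, since all cross terms of (8) vanish. |
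| Simultaneous diagonalization of three moment matrices (Lemma 5) | Only $L$ is diagonalized. |
| Kronecker expansion, congruence and regrouping of each LMI (Corollary 3, Theorem 6, Appendix B) | The two sums in (8) give the two terms of (6) directly. |
| Quoted LMI characterizations of MSS and of the $H_2$-norm (Theorems 1 and 2) | One iteration and one telescoping sum suffice. |
| Reduction of the trace variable to block-diagonal form (Appendix B) | The matrix $Z$ is written down explicitly. |

Lemmas 4 and 5 of [3] also carry information about directed graphs, and the quoted characterizations are necessary as well as sufficient. The two tests use neither feature.

## V. Example: Dependent Links on a Triangle

Take three scalar agents on the complete graph, so that $L$ has eigenvalues $0,3,3$. Let $p=\tfrac12$, $A^d=0$ and $A^c=-\tfrac12$. Then
$$\Phi_\ell(A,1)=\frac{\lambda_\ell^2+2\lambda_\ell}{16}\le\frac{15}{16},$$
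so (9) holds with $Q=1$. We compare two loss mechanisms, both independent over time.

First, let each sender's broadcast succeed or fail as a whole, so that $\alpha_{ij}=\beta_j$ for independent fair Bernoulli variables $\beta_1,\beta_2,\beta_3$. The assumption of [3] excludes this case, because $\alpha_{21}=\alpha_{31}$. Assumption 1 holds, since the links entering an agent have different senders. Theorem 2 therefore gives MSS.

Second, let all links fail together, so that $\alpha_{ij}=\beta$ for one fair Bernoulli variable $\beta$. For a non-zero $x_0$ whose entries sum to zero, we have $x(k+1)=-\tfrac32\beta(k)x(k)$. Hence
$$\mathbb E\|x(k)\|^2=(9/8)^k\|x_0\|^2\to\infty .$$
The condition on links with a common receiver thus cannot simply be removed from Assumption 1.

## VI. Conclusions and Future Work

For undirected nominal graphs and uniform Bernoulli loss that is independent over time, both tests of [3] follow from one orthogonal expansion and a Lyapunov inequality. Within a time step, only the links entering the same agent need to be pairwise independent.

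The tests remain sufficient conditions, and their conservatism is unchanged. The proof shows where the common matrix $Q$ enters: the weight $I_N\otimes Q$ is block diagonal both by agents and by eigenvectors, and (8) uses both kinds of orthogonality. A weight that varies with the eigenvalue generally loses the first property. Reducing the conservatism in that way would require new estimates for the link terms.
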